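\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}^{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The Critical Density for Conjugate Phase Retrieval]{The Critical Density for Conjugate Phase Retrieval from Non-Overlapping Structured Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Littmann and Weber showed that a signal in the Paley-Wiener space $PW_\pi$ is determined, up to phase and conjugation, by the magnitudes of suitable structured convolutions, each sampled at twice the Nyquist rate. We find how far this density can be lowered when the convolutions use $K\geq 2$ real shifts, their coefficient matrix does conjugate phase retrieval on $\C^K$, and the windows at different sampling times do not overlap. The critical Beurling-Malliavin density is $2/(K-1)$, whatever the shifts. Above it every signal is determined. Below it there are two inequivalent signals whose samples agree for every coefficient matrix. The same threshold holds for phase retrieval if the matrix does phase retrieval. It also holds, with no spacing condition, if the shifts are replaced by the derivatives of order less than $K$. In particular, density two cannot be lowered for samples of $|f|$ and $|f'|$. An appendix shows that conjugate phase retrieval on $\C^K$ requires $4K-O(\log K)$ vectors.
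\end{abstract}
\maketitle

\section{Introduction}

How often must magnitudes be measured before a complex bandlimited signal is determined? Lai, Littmann and Weber \cite{LLW} gave a family of sampling schemes on the real line for which twice the Nyquist rate is enough. In this paper we locate the density at which these schemes stop working.

We begin by fixing the problem. Let $PW_\gamma$ be the space of entire functions of exponential type at most $\gamma$ that are square integrable on $\R$. The Nyquist rate of $PW_\pi$ is $1$. Put $f^\sharp(z)=\overline{f(\bar z)}$, and write $f\sim g$ if $f=\lambda g$ or $f=\lambda g^\sharp$ for a unimodular constant $\lambda$. Given real shifts $b_0<\dots<b_{K-1}$, the \emph{structured convolution} of $f$ with $\vec v\in\C^K$ is
\[
\vec v\ast f=\sum_{k=0}^{K-1}\overline{v_k}\,f(\cdot+b_k).
\]
A matrix $V$ with columns $\vec v_1,\dots,\vec v_M\in\C^K$ and a real sequence $\Lambda=\{t_n\}_{n\in\Z}$ give the samples
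\begin{equation}\label{Eq:samples}
\{|\vec v_m\ast f(t_n)| : m=1,\dots,M;\ n\in\Z\}.
\end{equation}
Throughout, $t_n$ is strictly increasing and tends to $\pm\infty$ as $n\to\pm\infty$. The samples at time $t_n$ depend only on the values of $f$ on the \emph{window} $E_n=t_n+\{b_0,\dots,b_{K-1}\}$.

The scheme \eqref{Eq:samples} \emph{does conjugate phase retrieval} on $PW_\pi$ if any two signals with the same samples satisfy $f\sim g$. It \emph{does phase retrieval} if they satisfy $f=\lambda g$ with $|\lambda|=1$. The same terms apply to $V$ if the numbers $|\langle\vec x,\vec v_m\rangle|$ determine every $\vec x\in\C^K$ in the corresponding sense. We have two goals:
\begin{enumerate}
\item[(a)] to show that sparser sequences $\Lambda$ suffice as $K$ grows;
\item[(b)] to construct, for every sequence that is too sparse, signals $f\not\sim g$ that no matrix $V$ can distinguish.
\end{enumerate}

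Real signals are determined up to sign by unsigned samples at twice the Nyquist rate \cite{Tha}. For complex signals, \cite{PYB} uses overlapping windows to recover all signals outside a meager set. Conjugate phase retrieval in $\C^K$ was introduced in \cite{EL}. Building on McDonald \cite{McD}, Theorems 3 and 4 of \cite{LLW} show that \eqref{Eq:samples} inherits conjugate phase retrieval, or phase retrieval, from $V$. They assume that the shifts generate a sufficiently dense group and that $\Lambda$ is a set of sampling for $PW_{2\pi}$, which forces density at least $2$ for every $K$. The same sampling hypothesis is used there for the data $(|f|,|f'|)$ and $(|f|,|f(\cdot+b)-f|)$. Later work includes schemes whose sampling grid is chosen to suit the signal \cite{CWX} and derivative sampling in Gaussian shift-invariant spaces \cite{CC}. A related density question for the short-time Fourier transform, with coefficient vectors in $\C^2$, is studied in \cite{GLR,SZ}.

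We meet both goals, at the same Beurling-Malliavin density $2/(K-1)$, when the windows do not overlap (Theorem \ref{Th:main}). We do the same for derivatives, with no condition on the spacing (Theorem \ref{Th:deriv}). Both halves rest on the critical points of rational functions. For (a) we prove a Rolle theorem for rational functions. For (b) we start from the real rational functions that Eremenko, Gabrielov, Shapiro and Vainshtein \cite{EG,EGSV} built in their work on the Shapiro conjecture, and we prove an estimate that lets the degree tend to infinity.

\section{The Critical Density}

Subsection \ref{ssec:known} collects the known facts that we use, and Subsection \ref{ssec:main} states the main theorem. Its two halves are proved in Subsections \ref{ssec:above} and \ref{ssec:below}. Derivatives are treated in Subsection \ref{ssec:deriv}. We write $\HH$ for the open upper half-plane.

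\subsection{Preliminary Results}\label{ssec:known}

A family of disjoint bounded intervals $I_j$ is \emph{long} if
\[
\sum_j\frac{|I_j|^2}{1+\dist(0,I_j)^2}=\infty.
\]
Let $X$ be a discrete real sequence, with repetitions allowed. Its \emph{Beurling-Malliavin density} $\D(X)$ is the supremum of those $d$ for which some long family satisfies $\#(X\cap I_j)\geq d|I_j|$ for all $j$. It lies between the lower and upper Beurling densities. In particular $\D(a\Z)=1/a$.

\begin{lemma}\label{L:density}
The density $\D$ has the following properties.
\begin{enumerate}
\item Repeating every point $m$ times multiplies it by $m$.
\item Adding points at mutual distances at least $L$ increases it by at most $1/L$.
\item Moving the points by uniformly bounded amounts does not change it.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is clear. Intervals shorter than any fixed length contribute a finite amount to the sum, so they can be dropped from a long family. This gives Item 2. For Item 3, keep only very long intervals and enlarge each by the size of the displacement. Only neighbors can now meet, and either the even-numbered or the odd-numbered intervals form a long family.
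\end{proof}

We need the theorem of Beurling and Malliavin \cite{BM}; see \cite[Chapters IX and X]{Koo}. Zeros are always counted with multiplicity.

\begin{thmalpha}\label{Th:BM}
Let $Z$ be a discrete sequence in a horizontal strip. If $\D(\re Z)<\gamma/\pi$, then some nonzero function in $PW_\gamma$ vanishes on $Z$. If $\D(\re Z)>\gamma/\pi$, then none does.
\end{thmalpha}

The next lemma is a form of McDonald's theorem \cite{McD} that $|f|$ and $|f'|$ determine $f$ up to $\sim$.

\begin{lemma}\label{L:W}
Let $f,g$ be nonzero entire functions with $|f|=|g|$ on $\R$. Put
\[
S=g/f,\qquad T=g^\sharp/f,\qquad W=f'(f')^\sharp-g'(g')^\sharp .
\]
Then $S$ and $T$ are holomorphic near $\R$ and unimodular on $\R$, and
\begin{equation}\label{Eq:W}
W=-f^2S'T'.
\end{equation}
In particular, $W\equiv0$ if and only if $f\sim g$.
\end{lemma}

\begin{proof}
The first claim is immediate. On $\R$, away from the zeros of $f$, we have $f'/f=\rho+i\theta$ and $g'/g=\rho+i\eta$ with $\rho,\theta,\eta$ real. Then $W=ff^\sharp(\theta^2-\eta^2)$, $S'/S=i(\eta-\theta)$ and $T'/T=-i(\eta+\theta)$. Since $ST=f^\sharp/f$, Equation \eqref{Eq:W} follows.
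\end{proof}

\subsection{The Critical Density for Structured Convolutions}\label{ssec:main}

\begin{theorem}\label{Th:main}
Let $K\geq2$, let $b_0<\dots<b_{K-1}$ be real, and suppose that the windows do not overlap:
\begin{equation}\label{Eq:disjoint}
t_{n+1}-t_n>b_{K-1}-b_0\qquad(n\in\Z).
\end{equation}
\begin{enumerate}
\item Suppose $\D(\Lambda)>2/(K-1)$. If $V$ does conjugate phase retrieval on $\C^K$, then \eqref{Eq:samples} does conjugate phase retrieval on $PW_\pi$. If $V$ does phase retrieval, so does \eqref{Eq:samples}.
\item Suppose $\D(\Lambda)<2/(K-1)$. Then there are $f,g\in PW_\pi$ with $f\not\sim g$ such that $|f|=|g|$ on $\R$ and
\[
|\vec v\ast f(t_n)|=|\vec v\ast g(t_n)|\quad\text{for all }\vec v\in\C^K\text{ and }n\in\Z.
\]
\end{enumerate}
\end{theorem}

It is useful to see where the elementary arguments stop. If the shifts are equally spaced with step $b$, one can count the zeros of the single bandlimited function $|f(\cdot+b)-f|^2-|g(\cdot+b)-g|^2$, which has $K-1$ of them per window. For general shifts, each function of this kind is only known to have one zero per window. In the other direction, the usual counterexample is $f=u+v$, $g=u-v$, where $u$ vanishes on half of the windows and $v$ on the rest. It stops at density $2/K$, which for $K=2$ is half of the true value.

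\subsection{Uniqueness Above the Critical Density}\label{ssec:above}

The following theorem supplies one bandlimited function whose zeros account for all the gaps between consecutive points of the windows, whatever their lengths.

\begin{theorem}\label{Th:gaps}
Let $f,g\in PW_\gamma$ satisfy $|f|=|g|$ on $\R$ and $f\not\sim g$. Let $(s_j,s_j')$ be pairwise disjoint bounded open intervals such that
\begin{equation}\label{Eq:chord}
|f(s_j')-f(s_j)|=|g(s_j')-g(s_j)|\quad\text{for all }j.
\end{equation}
Then there are points $x_j\in[s_j,s_j']$ and a nonzero $F\in PW_{2\gamma}$ that vanishes on the sequence $\{x_j\}$, with multiplicity.
\end{theorem}

The proof uses a Rolle theorem for rational functions. For $\zeta\in\C\setminus[s,t]$, the angle under which $[s,t]$ is seen from $\zeta$ is $\bigl|\arg\frac{s-\zeta}{t-\zeta}\bigr|\in[0,\pi)$. Multiple poles count as critical points.

\begin{lemma}\label{L:rolle}
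Let $R$ be a nonconstant rational function with no critical point on the real interval $[s,t]$, where $s<t$. If $R(s)=R(t)$, then
\[
\sum_\zeta\Bigl|\arg\frac{s-\zeta}{t-\zeta}\Bigr|\geq\pi,
\]
where $\zeta$ runs over the finite critical points of $R$, with multiplicity.
\end{lemma}

For a polynomial this is elementary, since $\int_s^tR'=0$ forces the argument of $R'$ to vary by at least $\pi$. The point is that the poles can be ignored. The vector $v$ in the proof is the Bethe vector of the $\mathfrak{sl}_2$ Gaudin model, and the identity $\partial v=0$ is classical; see \cite{SV}. Hermitian forms on such vectors are the basis of the reality and positivity theorems in \cite{MTV,KP}, to which the lemma is closely related. We give a direct proof.

\begin{proof}
Change the variable to $u=(z-s)/(t-z)$, and compose $R$ with a M\"obius map that sends $R(s)$ to $\infty$. Now $R=p/q$ has simple poles at $0$ and $\infty$, with $\deg q=d\geq1$ and $\deg p=d+1$. Its critical points are the $2d$ zeros $\zeta_i\in\C\setminus[0,\infty)$ of $p'q-pq'$. We must show that
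\[
\sum_{i=1}^{2d}|\arg(-\zeta_i)|\geq\pi.
\]
(A critical point at $z=\infty$ has become $u=-1$ and contributes nothing.)

The $\zeta_i$ depend continuously on $q$, so we may assume that the zeros $x_1=0,x_2,\dots,x_d$ of $q$ are simple. They then differ from the $\zeta_i$. Put $a_{ji}=1/(x_j-\zeta_i)$. The residues of $R'=c\prod_i(u-\zeta_i)/\prod_j(u-x_j)^2$ vanish, which means that
\begin{equation}\label{Eq:bethe}
\sum_ia_{ji}=\sum_{l\neq j}\frac{2}{x_j-x_l}\qquad(j=1,\dots,d).
\end{equation}

We work in the commutative algebra $\C[y_1,\dots,y_{2d}]/(y_1^2,\dots,y_{2d}^2)$, with the monomials $y_J=\prod_{i\in J}y_i$ as an orthonormal basis. Let $\ell=\sum_iy_i$. The adjoint of multiplication by $\ell$ is $\partial=\sum_i\partial_i$, where $\partial_iy_J=y_{J\setminus\{i\}}$ if $i\in J$ and $\partial_iy_J=0$ otherwise. Define
\[
L_j=\sum_ia_{ji}y_i,\qquad P_j=\prod_{l\neq j}L_l,\qquad v=L_1\cdots L_d=\sum_Jv_Jy_J.
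\]

We first check that $v\neq0$. If $w$ is homogeneous of degree $r$, then $\partial(\ell w)-\ell\,\partial w=(2d-2r)w$, and so $\|\ell w\|^2\geq(2d-2r)\|w\|^2$. Thus multiplication by $\ell$ is injective in each degree $r<d$. Rescaling the variables shows that the same holds for each $L_j$, because no $a_{ji}$ is zero. Hence $v\neq0$.

Next we check that $\partial v=0$. Since $y_i^2=0$,
\[
\partial_iv=\sum_ja_{ji}\prod_{l\neq j}(L_l-a_{li}y_i)
=\sum_ja_{ji}P_j-\sum_{j}\sum_{l\neq j}a_{ji}a_{li}\,y_i\prod_{r\neq j,l}L_r.
\]
Partial fractions give $\sum_ia_{ji}a_{li}y_i=(L_l-L_j)/(x_j-x_l)$. Summing over $i$ and using \eqref{Eq:bethe}, we obtain
\[
\partial v=\sum_j\sum_{l\neq j}\frac{2P_j}{x_j-x_l}-\sum_j\sum_{l\neq j}\frac{P_j-P_l}{x_j-x_l}=0.
\]

Finally, let $\Delta$ be the algebra automorphism $y_i\mapsto-\zeta_iy_i$. Because $x_1=0$, we have $\Delta L_1=\ell$. Therefore
\[
\sum_J|v_J|^2\prod_{i\in J}(-\zeta_i)=\langle\Delta v,v\rangle=\langle\ell\,\Delta P_1,v\rangle=\langle\Delta P_1,\partial v\rangle=0.
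\]
The arguments of the products on the left lie in an interval of length $\sum_i|\arg(-\zeta_i)|$. If this length were less than $\pi$, the products would lie in an open half-plane bounded by a line through $0$, and the sum could not vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:gaps}]
Let $S,T,W$ be as in Lemma \ref{L:W}, so that $W\in PW_{2\gamma}$ is nonzero. We will construct $G\in PW_{2\gamma}$ with $|G|=|W|$ on $\R$ such that, on each interval, $G$ either vanishes or turns through an angle of at least $\pi$.

\emph{Step 1: polynomial approximation.}
After a translation and multiplication by constants we may assume $f(0)=g(0)=1$. By Cartwright's factorization \cite[Lecture 17]{Lev},
\[
f(z)=e^{iaz}\lim_{N\to\infty}\prod_{|z_k|<N}\Bigl(1-\frac z{z_k}\Bigr),\qquad
g(z)=e^{ia'z}\lim_{N\to\infty}\prod_{|w_k|<N}\Bigl(1-\frac z{w_k}\Bigr)
\]
locally uniformly, with $a,a'$ real. The hypotheses are unchanged if we apply $\sharp$ to either function or interchange the two. So we may assume $a\leq a'\leq0$, and write $a=-\alpha-\beta$ and $a'=-\alpha+\beta$ with $\alpha,\beta\geq0$. Since $ff^\sharp=gg^\sharp$, the zeros can be numbered so that $w_k\in\{z_k,\bar z_k\}$. Put
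\[
A_N=\Bigl(1-\frac{i\alpha z}N\Bigr)^N\!\prod_{\substack{|z_k|<N\\w_k=z_k}}\Bigl(1-\frac z{z_k}\Bigr),\qquad
B_N=\Bigl(1-\frac{i\beta z}N\Bigr)^N\!\prod_{\substack{|z_k|<N\\w_k\neq z_k}}\Bigl(1-\frac z{z_k}\Bigr).
\]
Then $f_N=A_NB_N\to f$ and $g_N=A_NB_N^\sharp\to g$ locally uniformly. The functions of Lemma \ref{L:W} for this pair are $S_N=B_N^\sharp/B_N$, $T_N=A_N^\sharp/A_N$ and
\[
W_N=-\bigl(A_N(A_N^\sharp)'-A_N'A_N^\sharp\bigr)\bigl(B_N(B_N^\sharp)'-B_N'B_N^\sharp\bigr).
\]
Hence the finite critical points of $S_N$ are among the zeros of $W_N$, with multiplicity, and so are those of $T_N$. Also $W_N\to W$, so $W_N\not\equiv0$ for large $N$.

\emph{Step 2: the function $G$.}
For a nonzero polynomial $P$, let
\[
P^\flat(z)=P(z)\prod_{\zeta\in\HH,\ P(\zeta)=0}\frac{1-z/\bar\zeta}{1-z/\zeta}.
\]
This polynomial has the same modulus as $P$ on $\R$ and has no zeros in $\HH$. Consequently $|P^\flat(x+iy)|\leq|P^\flat(x+iy')|$ whenever $y'\geq|y|$. Put $G_N=W_N^\flat$ and $h_N=f_N^\flat$.

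On $\R$, the logarithmic derivatives of $f_N$, $g_N$ and $h_N$ have the same real part. Their imaginary parts are sums of the same terms up to sign, and for $h_N$ all the signs agree. Thus $|f_N'|\leq|h_N'|$ and $|g_N'|\leq|h_N'|$, which gives $|G_N|\leq|h_N'|^2$ on $\R$. By the Gauss-Lucas theorem, $h_N'$ has no zeros in $\HH$. The maximum principle, applied to the rational function $G_N/(h_N')^2$, extends the inequality to $\HH$. Therefore
\begin{equation}\label{Eq:GN}
|G_N(x+iy)|\leq\bigl|h_N'\bigl(x+i(|y|+1)\bigr)\bigr|^2\qquad(x,y\in\R).
\end{equation}

In $\HH$, the $h_N$ converge locally uniformly to the quotient $h$ of $f$ by the Blaschke product of its zeros in $\HH$. Since $e^{i\gamma z}f$ is bounded in $\HH$, so is $e^{i\gamma z}h$. By Cauchy's estimate, $|h'(x+iy)|\leq Ce^{\gamma y}$ for $y\geq1$. It follows from \eqref{Eq:GN} that a subsequence of the $G_N$ converges locally uniformly to an entire function $G$ with $|G(x+iy)|\leq C'e^{2\gamma|y|}$. On $\R$ we have $|G|=|W|$. So $G$ is a nonzero element of $PW_{2\gamma}$ with the same real zeros as $W$.

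\emph{Step 3: a single interval.}
Let $(s,s')$ be one of the intervals. There are three cases.
\begin{enumerate}
\item[(i)] $f$ vanishes at $s$ or at $s'$. By \eqref{Eq:W}, this point is at least a double zero of $G$. We take it as $x_j$.
\item[(ii)] Case (i) fails, and $W$ has a zero in $[s,s')$. We take this zero as $x_j$.
\item[(iii)] $f(s)f(s')\neq0$, and $W$ has no zero in $[s,s')$.
\end{enumerate}
In case (iii), $G$ has a continuous argument $\psi$ on some interval $(s-\delta,s')$. Since $G$ is entire, $\psi$ has a limit $\psi(s')$ at the right endpoint. We claim that
\begin{equation}\label{Eq:turn}
\psi(s)-\psi(s')\geq\pi.
\end{equation}

By \eqref{Eq:chord}, the numbers $f(s)\overline{f(s')}$ and $g(s)\overline{g(s')}$ have the same real part. They also have the same modulus, so they are equal or conjugate. Hence $S(s)=S(s')$ or $T(s)=T(s')$. The two cases are alike, and we treat the first.

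Since $W(s)\neq0$, we have $S'(s)\neq0$. So for $\tau'<s'$ near $s'$ there is a real $\tau$ with $S(\tau)=S(\tau')$, and $\tau\to s$ as $\tau'\to s'$. Neither $W$ nor $f$ vanishes on $[\tau,\tau']$. Thus $S_N\to S$ near this interval, and the argument of $S$ is strictly monotone there. By the intermediate value theorem there are real $\tau_N\to\tau$ with $S_N(\tau_N)=S_N(\tau')$.

For large $N$, the polynomial $W_N$ has no zeros on $[\tau_N,\tau']$. By Lemma \ref{L:rolle}, applied to $S_N$, the angles under which this interval is seen from the zeros of $W_N$ add up to at least $\pi$. Conjugating a zero does not change its angle. All zeros of $G_N$ lie in the closed lower half-plane, so the argument of $G_N$ decreases along $[\tau_N,\tau']$ by exactly this sum. Letting $N\to\infty$ and then $\tau'\to s'$ proves \eqref{Eq:turn}.

\emph{Step 4: the function $F$.}
Put $F=e^{-i\theta}G+e^{i\theta}G^\sharp\in PW_{2\gamma}$. For all but countably many real $\theta$, we have $F\not\equiv0$ and $F(s)\neq0$ at the left endpoint of every interval of type (iii). On such an interval $F=2|G|\cos(\psi-\theta)$, so by \eqref{Eq:turn} it has a zero $x_j$ in the interior. Moreover, $F$ vanishes at each real zero of $G$ to at least the same order. A point is chosen at most twice. If it is chosen twice, then it is a right endpoint chosen in case (i), and $F$ has at least a double zero there.
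\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}, Item 1]
Choose $\gamma>\pi$ with $(K-1)\D(\Lambda)>2\gamma/\pi$. Suppose that $f,g\in PW_\gamma$, and that on each window $E_n$ we have $g=\lambda_nf$ or $g=\lambda_nf^\sharp$ with $|\lambda_n|=1$. We show that $f\sim g$.

The function $ff^\sharp-gg^\sharp\in PW_{2\gamma}$ vanishes on $\bigcup_nE_n$, which has density $K\D(\Lambda)$ by Lemma \ref{L:density}. By Theorem \ref{Th:BM}, $|f|=|g|$ on $\R$. Each window has $K-1$ gaps between consecutive points. All these gaps satisfy \eqref{Eq:chord}, and they are disjoint by \eqref{Eq:disjoint}. If $f\not\sim g$, then Theorem \ref{Th:gaps} gives a nonzero $F\in PW_{2\gamma}$ that vanishes on a sequence of density $(K-1)\D(\Lambda)$. This contradicts Theorem \ref{Th:BM}, and the statement on conjugate phase retrieval follows.

Now let $V$ do phase retrieval, and let $f,g\in PW_\pi$ be nonzero with the same samples. Then $g=\lambda_nf$ on each $E_n$. The same holds for the pair $e^{i\delta z}f$, $e^{i\delta z}g$, which lies in $PW_\gamma$ for $0<\delta<\gamma-\pi$. So for each such $\delta$, either $g/f$ or $e^{-2i\delta z}g^\sharp/f$ is constant. The second alternative holds for at most one $\delta$. Hence $g/f$ is a unimodular constant.
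\end{proof}

\subsection{Counterexamples Below the Critical Density}\label{ssec:below}

We prove a statement that covers derivatives as well. In this subsection a window is either a set of $K$ real points or a single real point counted $K$ times. Its shape may depend on $n$.

\begin{theorem}\label{Th:counter}
Let $K\geq2$, and let $\{E_n\}_{n\in\Z}$ be windows of uniformly bounded diameter with $\max E_n<\min E_{n+1}$. Suppose that $t_n=\min E_n$ tends to $\pm\infty$ as $n\to\pm\infty$, and that $\D(\{t_n\})<2/(K-1)$. Then there are $f,g\in PW_\pi$ and unimodular constants $\lambda_n$ such that $f\not\sim g$, $|f|=|g|$ on $\R$, and $g-\lambda_nf$ vanishes on $E_n$ for every $n$.
\end{theorem}

Item 2 of Theorem \ref{Th:main} follows at once, because every linear combination of the values on $E_n$ is multiplied by $\lambda_n$ when $f$ is replaced by $g$.

For finitely many windows we use \cite[Lemma 2]{EGSV}, which rests on \cite{EG}. It is stated there on the unit circle, and we transfer it to the line. A pairing of disjoint intervals is \emph{non-crossing} if the pairs can be joined by disjoint arcs in $\HH$.

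\begin{thmalpha}\label{Th:EGSV}
Consider finitely many finite subsets of $\R$, each with at least two points, whose convex hulls are disjoint. Suppose that they have $2d-2$ gaps in all. Fix a non-crossing pairing of the gaps in which no two gaps of the same set are paired. Then there is a real rational function $R$ of degree $d$ such that:
\begin{enumerate}
\item $R$ is constant on each of the sets;
\item $R$ has one simple critical point in each gap, and no others;
\item $R^{-1}(\R\cup\{\infty\})\cap\HH$ consists of $d-1$ disjoint arcs, which join the critical points of paired gaps.
\end{enumerate}
\end{thmalpha}

The arcs, their mirror images and the real line cut the sphere into $2d$ Jordan domains, called \emph{faces}. All critical values lie in $\R\cup\{\infty\}$, so $R$ maps each face conformally onto the upper or the lower half-plane, and homeomorphically on the boundary. Faces that share an arc go to opposite half-planes, and so do mirror images.

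To pass to infinitely many windows, we must keep the faces from growing with the degree. The next lemma does this for nested arcs.

\begin{lemma}\label{L:lens}
Let $R$ be as in Theorem \ref{Th:EGSV}. Let $\Gamma_1,\dots,\Gamma_m$ be arcs of $R$ such that $\Gamma_{i+1}$ lies under $\Gamma_i$ and no other arc lies under $\Gamma_1$. Let $I$ be the interval between the endpoints of $\Gamma_1$. Then the region between $\Gamma_1$ and $I$ lies within distance $2^m|I|$ of $I$.
\end{lemma}

\begin{proof}
Let $\omega(z)$ be the harmonic measure of $I$ in $\HH$. Put $\mu_i=\inf_{\Gamma_i}\omega$ and $\mu_{m+1}=1$. Let $\Omega_i$ be the face directly under $\Gamma_i$, and let $\Omega_0$ be the face directly above $\Gamma_1$.

Fix $i\in\{1,\dots,m\}$. After composing $R$ with a real M\"obius map, we may assume that $R(\Gamma_i)=(-\infty,0)$ and that $R(\Omega_i)$ is the lower half-plane. Then $R$ maps $U=\Omega_{i-1}\cup\Gamma_i\cup\Omega_i$ conformally onto $\C\setminus[0,\infty)$. The function $\kappa=(\arg R)/2\pi\in(0,1)$ is harmonic in $U$ and equals $1/2$ on $\Gamma_i$. Its boundary values are $0$ on $\partial\Omega_{i-1}\setminus\overline{\Gamma_i}$ and $1$ on $\partial\Omega_i\setminus\overline{\Gamma_i}$.

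The last set consists of interior points of $I$ together with $\Gamma_{i+1}$, if $i<m$. So $\omega\geq\mu_{i+1}$ there. The maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, gives $\omega\geq\mu_{i+1}\kappa$ in $U$. Hence $\mu_i\geq\mu_{i+1}/2$.

It follows that $\omega\geq2^{-m}$ on $\Gamma_1$, and therefore in the whole region under it. On the other hand,
\[
\pi\omega(z)=\int_I\frac{\im z}{|z-x|^2}\,dx\leq\frac{|I|}{\dist(z,I)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:counter}]
Put $m=K-1$. We will construct an entire function $B$ with only $m$ zeros for every two windows, such that $B^\sharp$ is a unimodular multiple of $B$ on each window.

\emph{Step 1: pairing the windows.}
Choose $L$ with $\D(\{t_n\})+1/L<2/m$. Add as a new window, counted $K$ times, each point of $L\Z$ that lies in the convex hull of no $E_n$, and renumber. By Lemma \ref{L:density} the hypotheses still hold, and now $t_{n+1}-t_n$ is bounded. Put $\tau_k=t_{2k}$. Repeating each $\tau_k$ twice gives a bounded displacement of $\{t_n\}$, so
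\begin{equation}\label{Eq:tau}
m\,\D(\{\tau_k\})=\frac m2\,\D(\{t_n\})<1.
\end{equation}
In particular, the $\tau_k$ are zeros of a nonzero function of exponential type, and $\sum_k(1+\tau_k^2)^{-1}<\infty$.

\emph{Step 2: finitely many windows.}
Fix $N\geq1$, and consider $E_{2k}$ and $E_{2k+1}$ for $|k|\leq N$. Replace each multiple point by $K$ distinct points within $1/N$ of it, keeping the convex hulls disjoint. Call the resulting sets $E_n^N$. For $i=1,\dots,m$, pair the $i$th gap of $E_{2k}^N$ from the left with the $i$th gap of $E_{2k+1}^N$ from the right. Theorem \ref{Th:EGSV} gives a real rational function $R_N$ of degree $m(2N+1)+1$.

In $\HH$, this function has one unbounded face and $m$ nested faces for each $k$. By Lemma \ref{L:lens}, these $m$ faces and their mirror images lie in the disc $|z-\tau_k|\leq C$, where $C$ does not depend on $k$ or $N$. So $z_0=i(C+1)$ lies in the unbounded face, and $w=R_N(z_0)$ is finite and not real.

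The equation $R_N=w$ has exactly one solution in each pair of mirror faces. Its solutions are therefore $z_0$ and points $z_{k,j}^N$ with
\[
|z_{k,j}^N-\tau_k|\leq C\qquad(|k|\leq N,\ 1\leq j\leq m).
\]
With the real numbers $\rho_k=\tau_k/(1+\tau_k^2)$, put
\begin{equation}\label{Eq:BN}
B_N(z)=(z-z_0)\prod_{|k|\leq N}\prod_{j=1}^m\Bigl(1-\frac{z-z_0}{z_{k,j}^N-z_0}\Bigr)e^{\rho_k(z-z_0)}.
\end{equation}
The rational functions $B_N^\sharp/B_N$ and $(R_N-\bar w)/(R_N-w)$ have the same zeros and poles, and both are unimodular on $\R$. Since $R_N$ is constant on $E_n^N$, there are unimodular $\lambda_n^N$ such that $B_N^\sharp-\lambda_n^NB_N$ vanishes on $E_n^N$.

\emph{Step 3: the limit.}
Pass to a subsequence along which $z_{k,j}^N\to z_{k,j}$ and $\lambda_n^N\to\lambda_n$ for all $k,j,n$. On each compact set, the factors with index $k$ in \eqref{Eq:BN} are $1+O((1+\tau_k^2)^{-1})$, uniformly in $N$. Thus $B_N$ converges locally uniformly to the infinite product $B$ formed in the same way from the $z_{k,j}$. Its zero sequence $Z$ consists of $z_0$ and the $z_{k,j}$.

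The function $B^\sharp-\lambda_nB$ vanishes on $E_n$ for every $n$. At a multiple point this follows from Hurwitz's theorem. Moreover, $B(z_0)=0$ and $B(\bar z_0)\neq0$, so $B^\sharp/B$ is not constant.

\emph{Step 4: the signals.}
The sequence $Z$ lies in a horizontal strip, and $\D(\re Z)<1$ by \eqref{Eq:tau} and Lemma \ref{L:density}. By Theorem \ref{Th:BM} there are $\gamma<\pi$ and a nonzero $f\in PW_\gamma$ that vanishes on $Z$. Write $f=AB$ with $A$ entire, and put $g=AB^\sharp$. Then $|f|=|g|$ on $\R$, and $g-\lambda_nf=A(B^\sharp-\lambda_nB)$ vanishes on $E_n$.

Passing from $f$ to $g$ is the classical operation of flipping zeros (see \cite{McD}), and $g\in PW_\gamma$. Indeed, if $\Pi$ is a partial product of $B$, then $f\Pi^\sharp/\Pi$ lies in $PW_\gamma$ and has the same norm as $f$. These functions converge to $g$ pointwise off $Z$, and closed balls in $PW_\gamma$ are weakly compact.

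We know that $g/f=B^\sharp/B$ is not constant. Finally, multiply $f$ and $g$ by $e^{i\delta z}$, where $0<\delta<\pi-\gamma$. They remain in $PW_\pi$ and keep the other properties above, while $g^\sharp/f$ is multiplied by $e^{-2i\delta z}$. For all but at most one $\delta$ this quotient is not constant either, and then $f\not\sim g$.
\end{proof}

\subsection{The Critical Density for Derivatives}\label{ssec:deriv}

When each window shrinks to a point, no spacing condition is needed.

\begin{theorem}\label{Th:deriv}
Let $K\geq2$. Both items of Theorem \ref{Th:main} hold, without Condition \eqref{Eq:disjoint}, if $\vec v\ast f$ is replaced by $\sum_{k=0}^{K-1}\overline{v_k}f^{(k)}$.
\end{theorem}

\begin{proof}
Item 2 is Theorem \ref{Th:counter} for multiple points. For Item 1, choose $\gamma>\pi$ with $(K-1)\D(\Lambda)>2\gamma/\pi$. Suppose that $f,g\in PW_\gamma$ and that, for each $n$, either $g-\lambda_nf$ or $g-\lambda_nf^\sharp$ vanishes to order $K$ at $t_n$, where $|\lambda_n|=1$. At each $t_n$, the function $ff^\sharp-gg^\sharp$ then vanishes to order $K$, and $W$ vanishes to order $K-1$. Both are zero by Theorem \ref{Th:BM}, so $f\sim g$ by Lemma \ref{L:W}. The statement on phase retrieval follows by multiplying by $e^{i\delta z}$, as in Subsection \ref{ssec:above}.
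\end{proof}

\section{Overlapping Windows and Examples}

On a lattice, the lower bound holds for overlapping windows too, at least when $K=2$ or $K$ is odd. Here the counterexamples are elementary.

\begin{proposition}\label{P:lattice}
Let $K=2$, or let $K\geq3$ be odd. Let $b_0<\dots<b_{K-1}$ be any real shifts, and let $t_n=an$ with $a>(K-1)/2$. Then the conclusion of Item 2 of Theorem \ref{Th:main} holds.
\end{proposition}

\begin{proof}
It suffices to find linearly independent real entire functions $p,q$, of type at most $\gamma<\pi$ and of polynomial growth on $\R$, such that for each $n$ the vectors $(p(x),q(x))$, $x\in E_n$, lie on a line through $0$. Indeed, let $A\in PW_{\pi-\gamma}$ be rapidly decreasing with $A^\sharp/A$ nonconstant. Then $f=A(p+iq)$ and $g=A(p-iq)$ are as required.

Let $K=2r+1$. Let $\mathcal T$ be the space of real functions in the span of $e^{i\pi jz/a}$, $j=-r,-r+2,\dots,r$. It has real dimension $r+1$. Its elements have type at most $\pi r/a<\pi$ and satisfy $u(z+a)=(-1)^ru(z)$. Since $2r+2>K$, there are $q,u\in\mathcal T$, not both zero, such that $p=zq+u$ vanishes at every $b_k$. Then $p-anq$ vanishes on $E_n$. If $q\neq0$, then $p$ is unbounded on $\R$, and the pair $p,q$ works. If $q=0$, then $u$ vanishes on every window, and the pair $zu,u$ works.

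Let $K=2$, and put $b=b_1-b_0$, $\gamma=\pi/(2a)$ and $q=\sin\gamma z$. If $\sin\gamma b=0$, take $p=\cos\gamma z$. Otherwise take $p=z\sin\gamma z+\frac b2\cot(\gamma b)\cos\gamma z$. Then
\[
p(z+\tfrac b2)\,q(z-\tfrac b2)-p(z-\tfrac b2)\,q(z+\tfrac b2)=-\tfrac b2\cos(\pi z/a),
\]
so a translate of the pair $p,q$ works.
\end{proof}

Theorem 1 of \cite{LLW} concerns the two maps
\[
\mathcal A(f)=\bigl(|f(t_n)|,|f(t_n+b)-f(t_n)|\bigr)_n,\qquad
\widetilde{\mathcal A}(f)=\bigl(|f(t_n)|,|f'(t_n)|\bigr)_n
\]
on $PW_\pi/\!\sim$, where $b>0$ and $\Lambda$ is a set of sampling for $PW_{2\pi}$. Taking $K=2$ in Theorems \ref{Th:main} and \ref{Th:deriv} and in Proposition \ref{P:lattice} gives the following converse.

\begin{corollary}
Suppose $\D(\Lambda)<2$. Then $\widetilde{\mathcal A}$ is not one-to-one. If in addition $\Lambda$ is a lattice, or $t_{n+1}-t_n>b$ for all $n$, then $\mathcal A$ is not one-to-one. Both statements remain true if $|f|$ is also known on all of $\R$.
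\end{corollary}

\begin{example}
The matrix
\[
V=\left[\begin{array}{rrrrrr}1&0&0&1&1&0\\0&1&0&-1&0&1\\0&0&1&0&-1&-1\end{array}\right]
\]
does conjugate phase retrieval on $\C^3$. It is used in \cite[Example 1]{LLW} with $t_n=n/2$. Take instead $t_n=an$ and any three shifts. By Theorem \ref{Th:main}, the scheme does conjugate phase retrieval whenever $b_2-b_0<a<1$. By Proposition \ref{P:lattice}, it fails whenever $a>1$.
\end{example}

\begin{example}\label{Ex:overlap}
Condition \eqref{Eq:disjoint} cannot be dropped from Item 1 of Theorem \ref{Th:main} when $K\geq3$. Let $a>1/2$, $t_n=an$ and $b_k=ak$. For a large integer $P$, the set
\[
X=a\bigl(\{0,1,\dots,P+K-2\}+2P\Z\bigr)
\]
has density less than $1$, and every window lies in $X$ or in $X+aP$. Let $u\in PW_\pi$ be real, nonzero and zero on $X$, and put $v=u(\cdot-aP)$. Then $u+v\not\sim u-v$, but these two signals agree up to sign on every window. So for unrestricted overlap, the density $2$ in \cite[Theorem 3]{LLW} cannot be lowered for any $K$.
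\end{example}

\section{Appendix}

\subsection*{The Number of Structured Convolutions}

Theorem \ref{Th:main} concerns the density of the sampling times. The other cost of the scheme \eqref{Eq:samples} is the number $M$ of columns of $V$. For $K\geq4$, it is enough to take $4K-6$ generic real vectors \cite{EL}, and it is suggested in \cite{LLW} that the least possible number is of order $3K$. We show that it is $4K-O(\log K)$. The method is that of the non-embedding theorems of Atiyah and Hirzebruch \cite{AH2}. Non-embedding theorems were applied to ordinary phase retrieval in \cite{HMW}. What we add is the restriction to a quadric, near which conjugation plays no role.

\begin{theorem}
Let $K\geq3$. If $M$ vectors in $\C^K$ do conjugate phase retrieval, then $M\geq4K-7-2s_2(K-2)$, where $s_2(n)$ is the number of ones in the binary expansion of $n$.
\end{theorem}

\begin{proof}
Let $Q\subset\C P^{K-1}$ be the quadric $\sum_ku_k^2=0$. Let $u$ be a unit vector with $[u]\in Q$, so that $u\perp\bar u$. Suppose that $w\in\C^K$ satisfies $\re\bigl(\overline{\langle u,\vec v_m\rangle}\langle w,\vec v_m\rangle\bigr)=0$ for all $m$. Then $u+\varepsilon w$ and $u-\varepsilon w$ have the same magnitudes. For small $\varepsilon>0$, neither is a multiple of the conjugate of the other. So they differ by a unimodular factor, which forces $w\in i\R u$.

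Thus these $M$ real functionals of $w$, together with $\im\langle w,u\rangle$, have no common kernel. They are unchanged when $u$ and $w$ are multiplied by the same phase. Hence they embed the bundle $\xi=H^{\oplus K}$ over $Q$ in the trivial real bundle of rank $M+1$, where $H$ is the hyperplane bundle. By polar decomposition we may take the embedding to be isometric.

Put $r=\lceil M/2\rceil$. The Clifford algebra of $\R^{2r+1}$ acts on $\C^{2^r}$. So the trivial bundle $\C^{2^r}$ is a module over the complexified Clifford bundle of $\xi$, which is $\operatorname{End}(\bigwedge\xi)$. It follows that $\C^{2^r}\cong\bigwedge\xi\otimes\Sigma$ for a complex vector bundle $\Sigma$. With $x=c_1(H)$, this gives $\operatorname{ch}\Sigma=2^r(1+e^x)^{-K}$.

For every continuous complex vector bundle $\eta$ on $Q$, the number $\int_Q\operatorname{ch}(\eta)\operatorname{td}(Q)$ is an integer \cite{AH1}. Here
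\[
\operatorname{td}(Q)=\Bigl(\frac{x}{1-e^{-x}}\Bigr)^K\,\frac{1-e^{-2x}}{2x},\qquad\int_Qx^{K-2}=2.
\]
Take $\eta=\Sigma\otimes H^{\otimes(K-1)}$ and substitute $y=1-e^{-x}$. The integer is
\[
\operatorname*{Res}_{x=0}\frac{2^re^{(K-1)x}(1-e^{-2x})}{(1+e^x)^K(1-e^{-x})^K}
=\operatorname*{Res}_{y=0}\frac{2^r}{y^{K-1}(2-y)^{K-1}}
=2^{\,r-2K+3}\binom{2K-4}{K-2}.
\]
The exponent of $2$ in $\binom{2n}{n}$ is $s_2(n)$. Therefore $r\geq2K-3-s_2(K-2)$. Since $M\geq2r-1$, the theorem follows.
\end{proof}

\subsection*{Concluding Remarks}

Our results concern uniqueness, and we make no claim about stability or about sequences of density exactly $2/(K-1)$. Example \ref{Ex:overlap} shows that the sufficient condition needs some restriction on overlap. We do not know whether the lower bound does. For overlapping windows we have proved it only on lattices, with $K=2$ or $K$ odd.

\end{document}
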